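# Estimating Skill Distributions as Well as an Oracle: Exact Minimax Risk and a Sharp Threshold for Le Cam Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ players have independent skills drawn from an $\eta$-Hölder density, and that each pair meets with probability $p$ to play a fixed number of Bradley–Terry–Luce games. Jadbabaie, Makur, and Shah gave the bound $\tilde O((np)^{-\eta/(\eta+1)})$ on the minimax mean squared error for estimating this density. We prove that, when $np\gg n^{2/(2\eta+1)}$, the minimax error is $1+o(1)$ times that of an oracle who sees the skills. Thus neither the rate nor the leading constant is lost. When $np\ll n^{2/(2\eta+1)}$, the ratio of the two errors diverges. For densities bounded away from zero, we also show that the tournament is asymptotically equivalent to the oracle's sample, in Le Cam's sense, if and only if $np\gg n^{\max\{1/\eta,\,5/(4\eta+2)\}}$. In particular, a round robin is equivalent to observing the skills exactly when $\eta>1$.

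## 1 Introduction

A league table records who beat whom, but it does not record how good anybody is. An analyst who wants to know how talent is spread across a population therefore seems worse off than an oracle who can measure each player directly. We ask how many games remove this disadvantage altogether.

We use the model of Jadbabaie, Makur, and Shah [1]. Skills $\alpha_1,\dots,\alpha_n$ are i.i.d. with an unknown $\eta$-Hölder density $f$. Each pair of players meets independently with probability $p$ and then plays $k$ games. Given the skills, the games are independent and follow the Bradley–Terry–Luce (BTL) rule

$$\mathbb P(i\text{ beats }j\mid\alpha_1,\dots,\alpha_n)=\frac{\alpha_i}{\alpha_i+\alpha_j}.$$

For fixed $k$, the main theorem of [1] (Theorem 3) states that the minimax mean squared error (MSE) for $f$ is $\tilde O((np)^{-\eta/(\eta+1)})$. The lower bound given there is the oracle's risk, which has order $n^{-2\eta/(2\eta+1)}$. These bounds differ by a power of $n$, even when $p=1$.

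**Table 1.** Earlier and new results for fixed $k$.

| Quantity | Result in [1] | This paper |
|---|---|---|
| MSE, upper bound | $\tilde O((np)^{-\eta/(\eta+1)})$ | $(1+o(1))\times$ oracle risk if $np\gg n^{2/(2\eta+1)}$ |
| MSE, lower bound | oracle risk | $\gg$ oracle risk if $np\ll n^{2/(2\eta+1)}$ |
| Le Cam distance to the oracle | not studied | $o(1)$ if and only if $np\gg n^{\max\{1/\eta,\,5/(4\eta+2)\}}$ |

**Contributions.** Theorem 1 identifies the minimax MSE with the oracle's, including the constant. The proof does not need the value of that constant, because it converts an optimal estimator for direct samples into one for tournaments. Theorem 2 treats all bounded losses at once. It determines exactly when the results of the games can be turned into $n$ fresh draws from $f$. Both theorems rest on Proposition 1, which replaces the dependent outcomes of the tournament by independent noisy readings of the log-skills, with a known noise law.

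**Related work.** The closest work is [1]. Skill distributions were also studied in [2, 3], in sparse designs with few games per player. Estimation of individual skills is well understood [4, 5], and our first step uses the balance equation behind rank centrality [4].

For binomial mixtures, Lee and Kennedy [6] found the pointwise minimax rate for a Hölder mixing density. They showed that order $n^{2/(2\eta+1)}$ trials per unit give the direct-observation rate, so the exponent in Theorem 1 already appears in their work. Their observations are independent and pass through a known channel, and their results concern rates. Efromovich [7] obtained oracle constants for a different indirectly observed density, that of regression errors.

Asymptotic equivalence for density estimation goes back to Nussbaum [8], and a Gaussian approximation of the mixture Rasch model is given in [9]. We borrow several devices from the literature:

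- two-stage sample splitting, from [8];
- adding pseudo-observations drawn from a pilot estimate, as in [10];
- comparing Bayes risks to second order, from [11, 12];
- a second-moment calculation for shuffled sequences, studied in much greater generality in [13];
- the classical representation of BTL games by competing exponential clocks [14].

**Notation.** Constants $c,C>0$ may change between lines and never depend on $n$, $p$ or $f$. All estimates hold for large $n$, uniformly in $f$. We write $a\ll b$ for $a/b\to0$. An event is *rare* if its probability is at most $\exp(-n^c)$, and *negligible* if its probability is $O(n^{-K})$ for every $K$. The $L^2$-norm of a function is $\|\cdot\|$, the $L^q$-norm of a random variable is $\|\cdot\|_q$, and the $\ell^q$-norm of a vector is $|\cdot|_q$. Throughout,

$$s=\lceil\eta\rceil-1,\qquad h=n^{-1/(2\eta+1)},\qquad\text{so that }nh^{2\eta+1}=1 .$$

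## 2 Estimation algorithm

**Overview.** We first give some players labels that are nearly unbiased for their skills, up to a common factor. With these labels, every player's real games can be converted into games against one virtual opponent. The virtual games yield additive-noise readings of the log-skills, which we pass to an estimator designed for direct samples.

**Setup.** Fix $k\in\mathbb N$, $\delta\in(0,1)$, $\epsilon\in(0,1-\delta]$, $\eta,L>0$, and $0<b<1/(1-\delta)<B$. Only $p$ varies with $n$. As in [1], let $\mathcal P$ be the set of densities $f$ on $I=[\delta,1]$ such that

$$f\le B,\qquad f\ge b\text{ on }[1-\epsilon,1],\qquad |f^{(s)}(x)-f^{(s)}(y)|\le L|x-y|^{\eta-s}\quad(x,y\in I).$$

This class is convex and compact in $L^2(I)$. It is bounded in the norm $\|\cdot\|_{C^\eta}$, the sum of the above Hölder seminorm and the sup-norms of the derivatives of orders $0,\dots,s$. The conditions on $b$ and $B$ say that the uniform density $f_0$ satisfies the constraints strictly.

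The data form a matrix $Z$. Its entry $Z(i,j)$ is the fraction of the games between $i$ and $j$ won by $j$, and is zero if they did not meet.

**Estimation error.** The minimax risks of the analyst and the oracle are

$$R_{\sf MSE}(n)=\inf_{\hat f(Z)}\sup_{f\in\mathcal P}\mathbb E\|\hat f-f\|^2,\qquad R_{\sf or}(n)=\inf_{\hat f(\alpha_1,\dots,\alpha_n)}\sup_{f\in\mathcal P}\mathbb E\|\hat f-f\|^2,$$

where estimators may be randomized. The oracle can simulate $Z$, so $R_{\sf or}\le R_{\sf MSE}$. For the same reason, the Le Cam distance between the two experiments is

$$\Delta(n)=\inf_{\mathsf M}\sup_{f\in\mathcal P}\mathrm{TV}\big(\mathrm{Law}(\mathsf M(Z)),f^{\otimes n}\big),$$

where $\mathsf M$ ranges over randomized maps that do not depend on $f$.

**Step 1: Label the reference players.** Retain one uniformly chosen game from each pair that met, which can be simulated from $Z$. Let $W_{ij}$ indicate that $i$ met $j$ and won this game.

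Put $T=\lceil\log^2n\rceil$ and fix disjoint sets of players $G_0,\dots,G_T$ of sizes $m_t=6\lfloor n/(12(t+1)^2)\rfloor$. Split $G_0$ into equal parts $H_1,H_2,H_3$, and $G_1$ into equal parts $G_1',G_1''$. Define reference sets by

- $R_i=G_1'$ for $i\in H_1$;
- $R_i=G_1''$ for $i\in H_2\cup H_3$;
- $R_i=G_{t+1}$ for $i\in G_t$ with $1\le t<T$.

Start with labels $\omega_i=\delta/2$ on $G_T$, and compute successively on $G_{T-1},\dots,G_0$:

$$\omega_i=\frac{\sum_{j\in R_i}W_{ij}\,\omega_j}{1+V_i},\qquad V_i=\sum_{j\in R_i}W_{ji}.\tag{1}$$

**Step 2: Simulate a virtual opponent.** Let $O_i=H_2$ for $i\in H_1\cup G_1'$, let $O_i=H_3$ for $i\in H_2$, and let $O_i=H_1$ for every other player. The unordered pairs $\{i,j\}$ with $j\in O_i$ are all distinct, and none was used in Step 1.

Let $N$ be an integer tuning parameter, and let $C_1$ be a large integer depending only on $\delta$. Inside $O_i$, fix $C_1N$ disjoint blocks of size $\beta=\lfloor|O_i|/(C_1N)\rfloor$. In each block containing someone whom $i$ met, choose one such player $j$ uniformly. If $i$ lost to $j$, record a *failure*. If $i$ won, record a *success* with probability $\min\{\omega_j,1\}$, and otherwise record nothing.

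Shuffle the records of player $i$ uniformly, and attach them in order to the points of a unit-rate Poisson process. Set

$$X_i=\log\frac{\text{time of the }N\text{th failure}}{\text{time of the }N\text{th success}},\tag{2}$$

with $X_i=0$ if either time does not exist. All auxiliary randomizations are independent.

**Step 3: Call the oracle's estimator.** Use a small fraction of the $X_i$ to estimate the upper endpoint of the log-skills, which fixes the scale. Exponentiate the others, discard those near the endpoints, and mix in a few uniform draws. The resulting sample has a density in $\mathcal P$. Estimate that density with a minimax estimator for direct samples, and undo the transformations. Appendix B.3 gives the formulas.

## 3 Main results

**Exact minimax MSE.** Our first theorem compares the two risks.

**Theorem 1 (Oracle MSE).** *We have $R_{\sf or}(n)\asymp n^{-2\eta/(2\eta+1)}$. Moreover:*

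*(a) If $np\gg n^{2/(2\eta+1)}$, then $R_{\sf MSE}(n)=(1+o(1))\,R_{\sf or}(n)$.*

*(b) If $np\ll n^{2/(2\eta+1)}$, then $R_{\sf MSE}(n)/R_{\sf or}(n)\to\infty$.*

The order of $R_{\sf or}$ is classical. Part (a) is proved in Appendix B and part (b) in Appendix D.1. For constant $p$, part (a) covers every $\eta>1/2$, and part (b) shows that its conclusion fails for $\eta<1/2$. For Lipschitz densities, slightly more than $n^{2/3}$ games per player give risk of order $n^{-2/3}$ with the optimal constant. With that many games, the bound in [1] is about $n^{-1/3}$.

Every density in $\mathcal P$ jumps at $1$. An uncorrected kernel estimator therefore has an integrated squared bias at least proportional to its bandwidth, a term that is absent from [1, Lemma 4]. We treat the endpoints separately and use no result from [1].

**Sharp threshold for asymptotic equivalence.** Matching the oracle in every decision problem requires more games. Define

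$$\vartheta=\max\Big\{\frac1\eta,\ \frac5{4\eta+2}\Big\}.$$

**Theorem 2 (Le Cam Equivalence).** *Let $\epsilon=1-\delta$, so that $f\ge b$ on all of $I$. Then, for every $\eta>0$,*

$$\Delta(n)\to0\quad\text{if and only if}\quad np\gg n^{\vartheta}.$$

Sufficiency is proved in Appendix C and necessity in Appendix D.2. Above this threshold, any test, confidence band or estimator for direct samples can be run on $\mathsf M(Z)$, and its law changes by $o(1)$ in total variation. This includes procedures for the entropy score proposed in [1].

Since $\vartheta>2/(2\eta+1)$, there is a range of $p$ in which the MSE constants agree but the experiments are not equivalent. The two expressions in $\vartheta$ come from different obstructions. For $\eta\le2$, the games hide oscillations that the oracle can detect. For $\eta>2$, a slight loss of information accumulates over about $1/h$ separate locations.

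**Comparison with additive noise.** The proofs place the tournament between two models with independent observations. Let $\Gamma_i,\Gamma_i'$ be independent Gamma$(N,1)$ variables, independent of the skills, and put

$$X_i^0=\log\alpha_i+\log(\Gamma_i'/\Gamma_i),\qquad X_i^+=\log\alpha_i-\log(\Gamma_i/N).$$

Call a function on $\mathbb R^n$ *shift invariant* if adding the same number to all coordinates does not change it.

**Proposition 1 (Decoupling).** *Suppose that $n^c\le N\le n^{1-c}$ and $N\ll np$, and let $X$ be given by (2). Uniformly over measurable shift invariant $F:\mathbb R^n\to[0,1]$:*

*(a) $|\mathbb EF(X)-\mathbb EF(X^0)|\le C\sqrt{N/(np)}$.*

*(b) If $\mathbb EF(X^0)\le\exp(-n^{c'})$ for some fixed $c'>0$, then $\mathbb EF(X)=O(n^{-K})$ for every $K$.*

Part (a) retains all $n$ players and has no logarithmic factor. Both features are needed to reach the threshold of Theorem 2.

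**Proposition 2 (Domination).** *If $N\ge\max\{2knp,n^c\}$, then $Z$ can be simulated from $X^+$, without knowledge of $f$, with total variation error $o(1)$.*

Both propositions are proved in Appendix A.

## 4 Conclusion

A tournament matches the oracle's minimax MSE, constant included, once the number of games per player exceeds $n^{2/(2\eta+1)}$ by a diverging factor. For densities bounded below, it matches the oracle in all bounded decision problems exactly when that number exceeds $n^\vartheta$ by a diverging factor.

We have not determined the ratio of the risks when $np\asymp n^{2/(2\eta+1)}$. Unlike [1], we keep $k$ and the parameters of $\mathcal P$ fixed. Steps 1 and 2 take $O(n^2)$ operations, but Step 3 calls an abstract minimax estimator, for which we claim no running time.

## A Proofs of propositions

In A.1 and A.2 we assume the hypotheses of Proposition 1 and condition on the skills. All bounds are uniform over skills in $I^n$. Constants may depend on the fixed moment order $q\ge2$. The standard inequalities we use are stated in Appendix E.

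### A.1 Accuracy of the labels

Put $r_i=\omega_i/\alpha_i$.

**Lemma 1.** *For every deterministic $v\in\mathbb R^{G_0}$ with $\sum_iv_i=0$,*

$$\Big\|\sum_iv_ir_i\Big\|_q\le\frac{C|v|_2}{\sqrt{np}}.$$

*Outside a negligible event, $r_i\in[\delta/4,1]$ for all $i\in G_0$.*

*Proof.* Let $\mathcal F_t$ be generated by the data used to label $G_t,\dots,G_{T-1}$. Put $d_t=pm_{t+1}$, so that $d_t\ge n^c$.

Fix $i\in G_t$ and $j\in R_i$. The variable $V_i-W_{ji}$ is independent of $(W_{ij},W_{ji})$, and $W_{ij}W_{ji}=0$. Hence

$$\alpha_j\,\mathbb E\frac{W_{ij}}{1+V_i}=\frac{p\,\alpha_i\alpha_j}{\alpha_i+\alpha_j}\,\mathbb E\frac1{1+V_i-W_{ji}}=\alpha_i\,\mathbb E\frac{W_{ji}}{\max\{V_i,1\}}.\tag{3}$$

Define $\Pi_t(i,j)=\mathbb E[W_{ji}/V_i\mid V_i>0]$ for $j\in R_i$, and $\Pi_t(i,j)=0$ for other $j\in G_{t+1}$. This is a deterministic row-stochastic matrix, and (3) gives

$$\mathbb E[r_i\mid\mathcal F_{t+1}]=\mathbb P(V_i>0)\sum_j\Pi_t(i,j)\,r_j .\tag{4}$$

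We have $\mathbb EV_i\asymp d_t$ and $\mathbb P(V_i<\mathbb EV_i/2)\le e^{-cd_t}$. The middle expression in (3) therefore shows that $\Pi_t(i,j)\asymp1/m_{t+1}$ for $j\in R_i$.

Let $\xi_i=r_i-\mathbb E[r_i\mid\mathcal F_{t+1}]$. Given $\mathcal F_{t+1}$, these variables are independent and centered for $i\in G_t$. To bound them, let $A$ be the numerator in (1), and let $\bar\omega=(m_{t+1}^{-1}\sum_{j\in G_{t+1}}\omega_j^q)^{1/q}$. Conditionally on $\mathcal F_{t+1}$, we have $\mathbb EA\le d_t\bar\omega$, and Rosenthal's inequality gives

$$\|A-\mathbb EA\|_q\le C\sqrt{d_t}\,\bar\omega,\qquad\|V_i-\mathbb EV_i\|_q\le C\sqrt{d_t}.$$

On the event $V_i\ge\mathbb EV_i/2$,

$$\Big|\frac A{1+V_i}-\frac{\mathbb EA}{1+\mathbb EV_i}\Big|\le\frac C{d_t}\big(|A-\mathbb EA|+\bar\omega|V_i-\mathbb EV_i|\big).$$

Off this event, both ratios are at most $n\bar\omega$. So the conditional $L^q$-norm of $\xi_i$ is at most $C\bar\omega/\sqrt{d_t}$.

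Writing $a_t=\max_{i\in G_t}\|r_i\|_q$, we obtain $\|\xi_i\|_q\le Ca_{t+1}/\sqrt{d_t}$ and $a_t\le(1+Cd_t^{-1/2})a_{t+1}$. Since $a_T\le1/2$ and $\sum_td_t^{-1/2}\le CT^2/\sqrt{np}\to0$, every $a_t$ is at most $1$. Thus

$$\|\xi_i\|_q\le C(t+1)/\sqrt{np}\qquad(i\in G_t).\tag{5}$$

Let a superscript $(t)$ denote restriction to $G_t$. Iterating (4) yields

$$r^{(0)}=\Pi_0\cdots\Pi_{T-1}r^{(T)}+\sum_{t=0}^{T-1}\Pi_0\cdots\Pi_{t-1}\xi^{(t)}+\mathrm{rem}.\tag{6}$$

The remainder comes from the factors $\mathbb P(V_i>0)$, and its coordinates have $L^q$-norm at most $\exp(-n^c)$.

The first term of (6) has coordinates in $[\delta/2,1/2]$. By (5), the coordinates of the rest have $L^q$-norm at most $CT^2/\sqrt{np}$. Markov's inequality with large $q$ and a union bound prove the second assertion.

For the first assertion, let $v^{(t)}=v\Pi_0\cdots\Pi_{t-1}$, a row vector with sum zero. For $t\ge1$, all entries of $\Pi_t$ are at least $c/m_{t+1}$. Subtracting this constant does not change $v^{(t)}\Pi_t$, so $|v^{(t+1)}|_1\le(1-c)|v^{(t)}|_1$. The upper bound on the entries gives $|v^{(t)}|_\infty\le C|v^{(t-1)}|_1/m_t$. Since $|v|_1\le\sqrt n|v|_2$,

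$$|v^{(t)}|_2\le C(1-c)^t(t+1)|v|_2 .$$

By (5) and the Marcinkiewicz–Zygmund inequality,

$$\|v^{(t)}\xi^{(t)}\|_q\le C(1-c)^t(t+1)^2|v|_2/\sqrt{np},$$

which is summable in $t$. Finally, $|v^{(T)}r^{(T)}|\le(1-c)^{T-1}\sqrt n|v|_2\le|v|_2/n$. Multiplying (6) by $v$ completes the proof. ∎

### A.2 Proof of Proposition 1

Put $\kappa=\sqrt{N/(np)}$, and let $\bar r$ be the average of the $r_j$ over $G_0$. We work on the $\mathcal F_0$-measurable event that all these $r_j$ lie in $[\delta/4,1]$. Moments below are restricted to this event, on which $\omega_j\le1$. Given $\mathcal F_0$, the outcomes of all blocks of all players are independent.

*One block.* We have $\beta\asymp n/N$, so $\beta p\to\infty$. Fix a player $i$ and a block $t$. If an opponent is selected, that opponent is uniform on the block. The probability of a failure is therefore the deterministic number

$$\phi_t=\frac{1-(1-p)^\beta}{\beta}\sum_{j\in\text{block }t}\frac{\alpha_j}{\alpha_i+\alpha_j}\ \ge\ \frac\delta3 .$$

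The probability of a success is $\phi_t\alpha_i\rho_t$, where $\rho_t$ is the average of $r_j$ over the block with weights proportional to $\alpha_j/(\alpha_i+\alpha_j)$. These weights are deterministic and at most $C/\beta$.

The block thus produces a record with probability $\lambda_t=\phi_t(1+\alpha_i\rho_t)$. Given a record, the success probability is $\theta+e_t$, where

$$\theta=\frac{\alpha_i\bar r}{1+\alpha_i\bar r},\qquad \lambda_te_t=\frac{\alpha_i}{1+\alpha_i\bar r}\,\phi_t(\rho_t-\bar r).$$

Note that $\theta$ is bounded away from $0$ and $1$.

Both $\rho_t-\bar r$ and $\sum_t\phi_t(\rho_t-\bar r)$ have the form covered by Lemma 1, with $|v|_2\le C\sqrt{N/n}$ and $|v|_2\le CN/\sqrt n$ respectively. Let $S_i$ be the set of blocks that produce a record, and write

$$\sum_{t\in S_i}e_t=\sum_t\lambda_te_t+\sum_t(\mathbf 1\{t\in S_i\}-\lambda_t)e_t .$$

Lemma 1, with Marcinkiewicz–Zygmund for the last sum, gives

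$$\|e_t\|_q\le\frac{C\kappa}{\sqrt n},\qquad\Big\|\sum_{t\in S_i}e_t\Big\|_q\le C\kappa\sqrt{\frac Nn},\qquad\Big\|\sum_te_t^2\Big\|_q\le\frac{C\kappa^2N}n .\tag{7}$$

Recall that $N\le n^{1-c}$. After discarding a further negligible event, every player satisfies $\sum_te_t^2\le\theta(1-\theta)$ and $|S_i|\ge\delta C_1N/6$.

*One player.* Condition on $\mathcal F_0$ and all the sets $S_i$. Let $\chi_i^2$ be the $\chi^2$-divergence of the shuffled records of player $i$ from an i.i.d. Bernoulli$(\theta)$ sequence of the same length. Expanding the squared likelihood ratio gives, for a uniform permutation $\pi$ of $S_i$,

$$1+\chi_i^2=\mathbb E_\pi\prod_{t\in S_i}\Big(1+\frac{e_te_{\pi(t)}}{\theta(1-\theta)}\Big)\le\mathbb E_\pi e^U,\qquad U=\frac{\sum_{t\in S_i}e_te_{\pi(t)}}{\theta(1-\theta)} .$$

Cauchy–Schwarz gives $|U|\le1$, so $e^U\le1+U+U^2$. The permutation moments in Appendix E show that $\mathbb E_\pi U\ge0$, and hence that

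$$\chi_i^2\le2\,\mathbb E_\pi U+\mathrm{Var}_\pi U\le\frac CN\Big[\Big(\sum_{t\in S_i}e_t\Big)^2+\Big(\sum_te_t^2\Big)^2\Big].$$

By (7), the sum $\Xi=\sum_i\chi_i^2$, restricted to the retained event, satisfies

$$\|\Xi\|_q\le C\kappa^2\quad\text{for every fixed }q.\tag{8}$$

*All players.* Suppose the records were exactly i.i.d. Bernoulli$(\theta)$, and extend them to infinite sequences. Successes and failures would then form independent Poisson processes of rates $\theta$ and $1-\theta$. Their $N$th points have the law of $(\Gamma_i/\theta,\Gamma_i'/(1-\theta))$. So the vector (2) would have the law of $(X_i^0+\log\bar r)_{i\le n}$. For large $C_1$, the extension is needed only on a rare event. A shift invariant $F$ does not see $\log\bar r$.

Conditionally, the true records are within total variation distance $\sqrt{\Xi/2}$ of these i.i.d. records. Taking expectations and using (8) proves (a). The discarded events are absorbed because $\kappa\ge n^{-1/2}$.

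For (b), fix a small $c''>0$. By (8), the event $\Xi>n^{c''}$ is negligible. The joint likelihood ratio has second moment at most $e^\Xi$, so Cauchy–Schwarz gives

$$\mathbb EF(X)\le\exp(n^{c''})\big(\mathbb EF(X^0)+\exp(-n^c)\big)^{1/2}+O(n^{-K}).$$

By Jensen's inequality, this remains true after averaging over the skills. Choosing $c''<\min\{c,c'\}$ proves (b). ∎

### A.3 Proof of Proposition 2

Multiply $Ne^{-X_i^+}=\Gamma_i/\alpha_i$ by an independent uniform point of the probability simplex in $\mathbb R^N$. Given $\alpha_i$, this produces $N$ independent exponential variables of rate $\alpha_i$. Draw the graph of meetings. Outside a rare event, all its degrees are at most $N/k$. For each game, use a fresh exponential variable from each participant, and let the smaller one win. The games are then conditionally independent with the BTL probabilities. ∎

## B Exact MSE upper bound

In Appendices B and C, we have $\eta>1/2$ and $h^{-2}\le N\le n^{1-c}$. Set

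$$\tau=N^{-1/2},\qquad\Lambda=h^{-1/(50(\eta+1))},\qquad\ell=\tau\Lambda .$$

The log-skills have density $g(x)=e^xf(e^x)$ on $D=[x_0,0]$, where $x_0=\log\delta$.

Write $X_i^0=\log\alpha_i+\zeta_i$. The event $\max_i|\zeta_i|>\ell$ is rare, so Proposition 1 remains valid if each $\zeta_i$ is conditioned on $|\zeta_i|\le\ell$. We make this replacement. The noise $\zeta$ then has a known symmetric law, with $|\zeta|\le\ell$ and $\mathbb E|\zeta|^j\le C\tau^j$ for each fixed $j>0$.

For polynomials of degree at most $s+1$, define $(MP)(x)=\mathbb EP(x-\zeta)$. Give these polynomials the sup-norm on any interval of length $t\ge\tau$. Taylor's formula and $\mathbb E\zeta=0$ give the first of the operator bounds

$$\|M-\mathrm{Id}\|\le C(\tau/t)^2,\qquad\|M^{-1}\|\le C,\tag{9}$$

and the second follows because $M-\mathrm{Id}$ is nilpotent. We also use that the sup-norms of such a polynomial on nested intervals of comparable lengths are comparable.

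### B.1 Estimating the scale

**Lemma 2.** *Fix $\lambda\in(0,1]$. There is a statistic $\hat x$ of $\lceil\lambda n\rceil$ coordinates of $X^0$ that increases by $u$ when they all increase by $u$, and satisfies*

$$|\hat x|\le Ch^{-1/50}\sqrt{\tau/n}$$

*outside a rare event.*

*Proof.* Let $X_{\max}$ be the largest of these coordinates, and let $\hat S$ be their empirical survival function. Put $y_j=X_{\max}-(j+2)\ell$ for $0\le j\le s+1$. Let $\hat P$ be the polynomial of degree at most $s+1$ with $M\hat P(y_j)=\hat S(y_j)$ for all $j$. Define $\hat x$ as the smallest minimizer of $|\hat P|$ on $[X_{\max}-2\ell,X_{\max}+2\ell]$. This construction commutes with shifts.

Since $g\ge c$ near $0$ and $n\ell\ge\sqrt n$, we have $X_{\max}\in[-2\ell,\ell]$ outside a rare event. The nodes then lie in $J=[-(s+5)\ell,-\ell]$, and the search interval contains $0$.

Let $P_*$ be the degree $s+1$ Taylor polynomial of $x\mapsto\int_x^0g$ at $0$, taken from the left. For $y\in J$ we have $y-\zeta\in D$, so

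$$\mathbb P(X_1^0>y)=MP_*(y)+O(\ell^{\eta+1}).$$

These probabilities are $O(\ell)$. Apply Bernstein's inequality on a grid of spacing $1/n$ and use monotonicity. Outside a rare event, $\hat S$ approximates them uniformly on $J$ to within $C\Lambda\sqrt{\ell/n}$. Interpolation and (9) then give, on $[-(s+5)\ell,3\ell]$,

$$|\hat P-P_*|\le C\big(\ell^{\eta+1}+\Lambda\sqrt{\ell/n}\big)\le C\Lambda^{\eta+1}\sqrt{\tau/n}.$$

The last step uses $\tau^{\eta+1/2}\le h^{\eta+1/2}=n^{-1/2}$.

Now $P_*(0)=0$ and $P_*'(0)=-g(0)\le-b$, so $|P_*(x)|\ge b|x|/2$ on this interval. Combining this with $|\hat P(\hat x)|\le|\hat P(0)|$ proves the lemma. ∎

### B.2 Two auxiliary lemmata

**Lemma 3.** *For every $\eta>0$, $R_{\sf or}\asymp h^{2\eta}$. For $\eta>1/2$, there is a $\mathcal P$-valued estimator $\hat f_{\sf or}$, based on $n$ direct observations, whose maximal risk is $(1+o(1))R_{\sf or}$ and which satisfies $\|\hat f_{\sf or}-f\|\le Ch^\eta$ outside a rare event.*

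*Proof.* The lower bound is classical [15]. It is Assouad's lemma for the family (15) below, with $t=h$ and $c_1$ small.

Let $\tilde f$ be the empirical projection estimator onto piecewise polynomials of degree at most $s$ on $\lceil1/h\rceil$ equal cells of $I$. Its bias is $O(h^\eta)$ and its integrated variance is $O(1/(nh))$. This gives the upper bound.

The unit sphere of this space has a $\frac12$-net of size $e^{C/h}$. Each function in the net is bounded by $Ch^{-1/2}$ and has variance at most $B$ under $f$. For $\eta>1/2$, Bernstein's inequality shows that its empirical mean deviates by more than $C_0h^\eta$ with probability at most $2e^{-cC_0^2/h}$. Take $C_0$ large and apply a union bound. For some $C_0'$, we get $\|\tilde f-f\|\le C_0'h^\eta$ outside a rare event.

Take any estimator with maximal risk at most $(1+1/n)R_{\sf or}$. Project it onto the closed convex set $\{\varphi\in\mathcal P:\|\varphi-\tilde f\|\le C_0'h^\eta\}$, and output $f_0$ if this set is empty. Whenever the set contains $f$, projection does not increase the error and leaves it at most $2C_0'h^\eta$. On the remaining rare event, the error is bounded by a constant. ∎

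Let $I_1=[\delta e^{2\ell},e^{-2\ell}]$. For a function $\psi$ on $I$, define

$$\mathcal K\psi(y)=\mathbb E[e^{-\zeta}\psi(ye^{-\zeta})],\qquad y\in I_1 .$$

The next lemma shows that removing the noise and restoring the endpoints costs only a factor $1+o(1)$.

**Lemma 4.** *If $\tau\ll h$, then uniformly over $\|\psi\|_{C^\eta}\le C$,*

$$\|\psi\|_{L^2(I)}\le(1+o(1))\|\mathcal K\psi\|_{L^2(I_1)}+o(h^\eta).$$

*Proof.* For small $t\ge\tau$, divide $I$ into equal cells of length comparable to $t$. Let $\psi_t$ interpolate $\psi$ on each cell by a polynomial at $s+2$ equally spaced points, including the endpoints. Then $\psi_t$ is continuous, and

$$\sup|\psi-\psi_t|\le Ct^\eta,\qquad\|\psi_t'\|\le Ct^{-1}\|\psi_t\|,\qquad\sup|\psi_t|\le Ct^{-1/2}\|\psi_t\|.$$

Differentiating $e^{-z}\psi_t(ye^{-z})$ in $z$ shows that $\|\mathcal K\psi_t-\psi_t\|_{L^2(I_1)}\le C\tau(\|\psi_t\|+\|\psi_t'\|)$. With $t=\sqrt{\tau h}$, we obtain

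$$\|\mathcal K\psi-\psi\|_{L^2(I_1)}\le C(\tau/t)\|\psi\|+Ct^\eta=o(1)\|\psi\|+o(h^\eta).$$

The set $I\setminus I_1$ has measure at most $Ch\Lambda$. The sup-norm bounds with $t=h\Lambda^2$ give

$$\|\psi\|_{L^2(I\setminus I_1)}\le C\Lambda^{-1/2}\|\psi\|+Ch^{\eta+1/2}\Lambda^{2\eta+1/2}=o(1)\|\psi\|+o(h^\eta).$$

Apply the triangle inequality and rearrange. ∎

### B.3 Proof of Theorem 1(a)

Since $p\le1$, the hypothesis forces $\eta>1/2$. Choose $N$ with $h^{-2}\ll N\ll np$ and $N\le h^{-2}\log n$. Then $\tau\ll h$ and Proposition 1 applies. Fix $\lambda\in(0,1/3)$. We first construct a shift invariant estimator from $X^0$.

*Producing a sample from a member of $\mathcal P$.* Compute $u=\hat x$ from the first $\lceil\lambda n\rceil$ coordinates, and condition on them. By Lemma 2, we may assume that $|u|\le\ell$ and $|u|\le Ch^{\eta+49/50}$. The remaining variables $Y_i=\exp(X_i^0-u)$ are i.i.d., and their density on $I_1$ is

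$$q(y)=\mathbb E[e^{u-\zeta}f(ye^{u-\zeta})].$$

Every argument of $f$ here lies in $I$. Hence $q$ has Hölder seminorm at most $(1+o(1))L$ on $I_1$, and

$$\sup_{I_1}|q-\mathcal Kf|\le C|u|^{\min\{\eta,1\}}=o(h^\eta).\tag{10}$$

Let $Q=\int_{I_1}q=1-O(\ell)$. Let $A:I\to I_1$ be the increasing affine bijection, whose slope is $A'=1-O(\ell)$. Given $Y_i\in I_1$, the variable $A^{-1}(Y_i)$ has density $\tilde q=A'\,(q\circ A)/Q$. This density has Hölder seminorm at most $(1+o(1))L$, and $\sup_I|\tilde q-f|=o(1)$. Since $f_0$ satisfies the constraints strictly, for large $n$

$$f_\lambda:=(1-3\lambda)\tilde q+3\lambda f_0\in\mathcal P .$$

Generate $n$ observations as follows. Independently for each, with probability $1-3\lambda$ take the next unused $A^{-1}(Y_i)$ with $Y_i\in I_1$. Otherwise, or if none remains, draw from $f_0$. The supply runs out only on a rare event, so outside that event the result agrees with an exact sample from $f_\lambda$. Apply $\hat f_{\sf or}$ to it.

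*Undoing the transformations.* Let $\hat Q$ be the fraction of the $Y_i$ that lie in $I_1$. Outside a rare event, $|\hat Q-Q|\le\Lambda n^{-1/2}=o(h^\eta)$. Define

$$\hat q=\frac{\hat Q\,(\hat f_{\sf or}-3\lambda f_0)\circ A^{-1}}{(1-3\lambda)A'},\qquad \hat f\in\operatorname*{arg\,min}_{\varphi\in\mathcal P}\|\mathcal K\varphi-\hat q\|_{L^2(I_1)} .$$

A measurable minimizer exists by compactness. The set $\mathcal K\mathcal P$ is convex and contains $\mathcal Kf$, so

$$\|\mathcal K(\hat f-f)\|_{L^2(I_1)}\le\|\hat q-\mathcal Kf\|_{L^2(I_1)}.$$

Lemma 4 and (10) now give, outside a rare event,

$$\|\hat f-f\|\le\frac{1+o(1)}{1-3\lambda}\,\|\hat f_{\sf or}-f_\lambda\|+o(h^\eta).$$

The loss $\mathcal L=\|\hat f-f\|^2$ is always bounded by a constant. By Lemma 3, its expectation is at most $((1-3\lambda)^{-2}+o(1))R_{\sf or}$. Also, for a suitable $C_2$, the event $\mathcal L>C_2h^{2\eta}$ is rare.

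*Returning to the tournament.* Run the same procedure on $X$. Consider the shift invariant functions

$$F_1(x)=\mathbb E\big[\min\{\mathcal L/(C_2h^{2\eta}),1\}\mid\text{input }x\big],\qquad F_2(x)=\mathbb P\big(\mathcal L>C_2h^{2\eta}\mid\text{input }x\big).$$

Apply Proposition 1(a) to $F_1$ and Proposition 1(b) to $F_2$. They show that replacing $X^0$ by $X$ increases the risk by at most $o(h^{2\eta})$. Hence $\limsup R_{\sf MSE}/R_{\sf or}\le(1-3\lambda)^{-2}$. Let $\lambda\downarrow0$, and recall that $R_{\sf MSE}\ge R_{\sf or}$. ∎

## C Sufficiency in Theorem 2

Let $\nu=\min\{\eta,2\}$, so that $n^\vartheta=h^{-2-1/\nu}$. The hypothesis forces $\eta>1$. Choose $N$ with $n^\vartheta\ll N\ll np$ and $N\le n^\vartheta\log n$. Then

$$h^{-1}(\tau/h)^{2\nu}\to0,\qquad\tau\le h^{5/4}.\tag{11}$$

By Proposition 1(a), it suffices to turn $X^0$ into a sample within $o(1)$ of $g^{\otimes n}$ by a shift invariant procedure. Exponentiation then gives the required sample from $f$. Put

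$$w=h^{11/10},\qquad\gamma=wh^\eta,$$

and note that $\ell+\gamma\ll w\ll h$.

*Removing the shift.* Compute $\hat x$ from all coordinates. By Lemma 2 and (11), outside a rare event $|\hat x|\le Ch^{\eta+1.105}=o(\gamma)$. Draw one variable $U$ uniformly from $[-\gamma,\gamma]$, and replace each $X_i^0$ by $X_i^0-\hat x+U$. This operation is shift invariant.

Given $X^0$, the law of $U-\hat x$ is within $|\hat x|/(2\gamma)$ of the law of $U$. At a cost of $o(1)$ in total variation, the data are therefore $(X_i^0+U)_{i\le n}$, with $U$ independent of $X^0$. Condition on $U=u$. The data are now i.i.d. with density $q(x)=\mathbb Eg(x-u-\zeta)$, where $g$ is zero outside $D$. The procedure below does not use $u$, and all bounds are uniform in $|u|\le\gamma$.

*Repairing the support.* Let $D^\circ=[x_0+w,-w]$. Let $D_-$ and $D_+$ be the remaining left and right pieces of $D$. Replace each observation to the left of $D^\circ$ by a uniform point of $D_-$, and treat the right side in the same way. Call the resulting density $q_1$.

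For $x\in D$, let $P_x$ be the degree $s$ Taylor polynomial of $g$ at $x$. Define a known linear functional on polynomials by

$$A_xP=\begin{cases}MP(x),&x\in D^\circ,\\ w^{-1}\,\mathbb E\int_{x_0}^{x_0+w-\zeta}P,&x\in D_-,\\ w^{-1}\,\mathbb E\int_{-w-\zeta}^0P,&x\in D_+.\end{cases}$$

We have $q_1=q$ on $D^\circ$ and $q_1=w^{-1}\mathbb E\int_{-w-u-\zeta}^0g$ on $D_+$, with a similar formula on $D_-$. Taylor's formula gives

$$|q_1(x)-A_xP_x|\le\begin{cases}C(\tau^\eta+\gamma),&x\in D^\circ,\\ C(w^\eta+\gamma/w)\le Ch^\eta,&x\in D_\pm.\end{cases}\tag{12}$$

Since $g$ is Lipschitz on $D$ and $\mathbb E\zeta=0$, the same formulas give $\sup_D|q_1-g|\le C(w+\gamma/w)=o(h)$. As $g\ge b\delta$, the function $r=q_1+(g-q_1)/h$ is a probability density on $D$, and

$$g=(1-h)q_1+hr.\tag{13}$$

If $r$ were known, replacing each observation with probability $h$ by a draw from $r$ would finish the proof.

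*Estimating $r$.* Suppose we have at least $n/3$ pilot observations from $q$. For $x\in D$, let $J_x\subset D^\circ$ be the interval of length $h$ whose center is closest to $x$. Form the empirical projection estimator onto polynomials of degree at most $s$ in $L^2(J_x)$. Apply $M^{-1}$ to it, and call the result $\hat P_x$.

On $J_x$ we have $q=MP_x+O(h^\eta)$. The orthonormal basis polynomials are bounded by $Ch^{-1/2}$, and their empirical coefficients have variance $O(1/n)$. Hence, by (9),

$$\mathbb E\sup_{|y-x|\le h}|\hat P_x(y)-P_x(y)|^2\le C\Big(h^{2\eta}+\frac1{nh}\Big)\le Ch^{2\eta}.\tag{14}$$

If the pilot sample comes from $g$ instead, omit $M^{-1}$, and (14) still holds.

Define $\tilde r$ by $h\tilde r(x)=\hat P_x(x)-(1-h)A_x\hat P_x$. Let $\hat r$ be its $L^2(D)$-projection onto the closed convex set of square-integrable probability densities. Then $\|\hat r-r\|\le\|\tilde r-r\|$.

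Consider the functional $P\mapsto P(x)-(1-h)A_xP$, with the sup-norm on $[x-h,x+h]$. By (9), its norm is at most $C((\tau/h)^2+h)$ for $x\in D^\circ$. For $x\in D_\pm$, its norm is at most $C$. Combining (12)–(14) and integrating over $D$,

$$\begin{aligned}n\,\mathbb E\|h(\hat r-r)\|^2&\le Cn\Big[\big((\tau/h)^4+h^2\big)h^{2\eta}+\tau^{2\eta}+\gamma^2+wh^{2\eta}\Big]\\&\le C\big[h^{-1}(\tau/h)^{2\nu}+h^{1/10}\big].\end{aligned}$$

This tends to zero by (11).

*Converting the whole sample.* Take at most $n$ observations from $q$, independent of the pilot. Repair their support, and replace each with probability $h$ by a draw from $\hat r$. Given the pilot, the outputs are i.i.d. with density $g+h(\hat r-r)$. Since $g\ge b\delta$, their joint law is within $C\sqrt n\,\|h(\hat r-r)\|$ of that of a sample from $g$. The expectation of this bound is $o(1)$.

Split the data into two halves, and convert the second using the first as the pilot. Up to $o(1)$ in total variation, we now hold the untouched first half and an *independent* sample from $g$. Use that sample as the pilot to convert the first half. By the triangle inequality, the two outputs together are within $o(1)$ of $g^{\otimes n}$. ∎

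## D Lower bounds

Here $\eta>0$ is arbitrary. By Proposition 2, it suffices to bound what can be done with $X^+$. Let $\tau=N^{-1/2}$, and let $\rho$ be the density of $\zeta^+=-\log(\Gamma_1/N)$. Its score is $\Gamma_1-N$, so $\int\rho'^2/\rho=N$.

**Lemma 5.** *Let $g$ and $g+\Psi'$ be positive densities on $D$, where $\Psi$ is smooth and compactly supported in the interior of $D$. Then*

$$\chi^2\big((g+\Psi')*\rho\,\big\|\,g*\rho\big)\le N\int\Psi^2/g .$$

*Proof.* We have $\Psi'*\rho=\Psi*\rho'$. Cauchy–Schwarz gives $(\Psi*\rho')^2\le(g*\rho)\cdot\big((\Psi^2/g)*(\rho'^2/\rho)\big)$. Divide by $g*\rho$ and integrate. ∎

Let $g_0(x)=e^x/(1-\delta)$ be the log-skill density corresponding to $f_0$. Let $\varphi\ne0$ be the derivative of a smooth function supported in $[-1/4,1/4]$. For small $t$, place $J\asymp1/t$ disjoint cells of length $t$ in the middle half of $D$, with centers $z_j$. For $\sigma\in\{\pm1\}^J$, put

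$$g_\sigma(x)=g_0(x)+a\sum_{j=1}^J\sigma_j\,g_0(z_j)\,\varphi\Big(\frac{x-z_j}t\Big),\qquad a=c_1t^\eta .\tag{15}$$

The perturbation has integral zero and $C^\eta$-norm $O(c_1)$. For a small fixed $c_1\le1$, all the corresponding skill densities therefore belong to $\mathcal P$. Below, $c$ and $C$ do not depend on the auxiliary constant $K\ge1$.

### D.1 Proof of Theorem 1(b)

Take $N=\lceil2knp+1/h\rceil$, so that $Nh^2\to0$, and take $t=Kh$. Suppose that $\sigma$ and $\sigma'$ differ in one coordinate. Lemma 5 gives

$$n\,\chi^2(g_\sigma*\rho\,\|\,g_{\sigma'}*\rho)\le CnNa^2t^3\le CK^{2\eta+3}Nh^2\to0 .$$

So the two laws of $X^+$, and hence of $Z$, are within $o(1)$ in total variation. Each cell contributes at least $ca^2t$ to the squared distance between skill densities whose signs differ there. Assouad's lemma gives $R_{\sf MSE}\ge cJa^2t\ge cK^{2\eta}h^{2\eta}$ for large $n$. Since $K$ is arbitrary and $R_{\sf or}\le Ch^{2\eta}$, the ratio diverges. ∎

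### D.2 Necessity in Theorem 2

Suppose that $np/n^\vartheta$ does not tend to infinity. Pass to a subsequence on which $2knp\le C_3n^\vartheta$ for some $C_3\ge1$, and take $N=\lceil C_3n^\vartheta\rceil$. If $\Delta(n)\to0$, then by Proposition 2 a direct sample can be simulated from $X^+$ with error $o(1)$. We exhibit a decision problem that rules this out.

*Case $\eta\le2$.* Take $t=\tau/K$, and test $g_0$ against $g_{\mathbf 1}$, where all signs are $+1$. Since $\vartheta=1/\eta$, the number $a\sqrt n$ converges to some $a_*\in(0,1]$. By Lemma 5, the two laws of $X^+$ are within

$$C\sqrt{nNa^2t^2}=Ca_*/K+o(1)$$

in total variation.

In the direct experiment, sum the function $(g_{\mathbf 1}-g_0)/(ag_0)$ over the log-skills. The summands are uniformly bounded. Their variances under the two hypotheses have order one and differ by $O(a)$, while their means differ by at least $ca$. By the central limit theorem, the two laws are at least $ca_*-o(1)$ apart. For large $K$ this is a contradiction, because simulation cannot increase total variation distance.

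*Case $\eta>2$.* Take $t=h$. Now $(\tau/h)^2\asymp\sqrt h$ and $na^2h=c_1^2$. Give $\sigma$ the uniform prior. We may condition each noise variable on $|\zeta^+|\le h/4$, since this changes the experiment by $o(1)$. At $z_j+hy$, with $|y|\le1/2$, the density of an observation is then

$$g_0(z_j)\big(\mu e^{hy}+a\sigma_j\tilde\varphi(y)\big),\qquad\mu=\mathbb Ee^{-\zeta^+},\quad\tilde\varphi(y)=\mathbb E\varphi(y-\zeta^+/h).$$

Outside the cells, the density does not depend on $\sigma$. The direct experiment has the same form, with $\mu=1$ and $\tilde\varphi=\varphi$. Define

$$\mathcal I=\int\varphi(y)^2e^{-hy}\,dy,\qquad\mathcal I^+=\mu^{-1}\int\tilde\varphi(y)^2e^{-hy}\,dy .$$

We have $\mathbb E\zeta^+=O(\tau^2)$, $\mathbb E(\zeta^+)^2=(1+o(1))\tau^2$ and $\mu=1+O(\tau^2)$. Hence, uniformly, $\tilde\varphi=\varphi+\frac12(\tau/h)^2\varphi''+o((\tau/h)^2)$. Integration by parts gives

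$$\mathcal I-\mathcal I^+=(1+o(1))(\tau/h)^2\int\varphi'^2\ \ge\ c\sqrt h .\tag{16}$$

Consider the loss that equals one when more than $x$ signs are estimated wrongly, and zero otherwise. In either experiment, the posterior law of $\sigma$ is a product. Choosing the more probable sign in each cell makes the number of errors stochastically smallest, so this rule is Bayes for every $x$.

Since $\tilde\varphi$ is supported in $[-1/2,1/2]$ and has integral zero, the law of the cell counts $n_j$ does not depend on $\sigma$. Given the counts, the errors of the Bayes rule are independent across cells. With probability $1-o(1)$, all counts satisfy $n_j=(1+O(h^\eta\log n))\,\mathbb En_j$, where $\mathbb En_j\asymp h^{-2\eta}$. Condition on such counts.

Within a rescaled cell, the two conditional densities are $p_0(1\pm a\psi)$, where $p_0(y)\propto e^{hy}$ and $\psi(y)=\tilde\varphi(y)e^{-hy}/\mu$. Put $v=\int\psi^2p_0\asymp1$. The log-likelihood ratio of one observation, divided by $2a$, equals $\psi+O(a^2)$. It is bounded, with mean $\pm av+O(a^2)$ and variance $v+O(a)$. By the Berry–Esseen theorem, the error probability in cell $j$ is

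$$\Phi(-a\sqrt{n_jv})+O(a+n_j^{-1/2}),$$

where $\Phi$ is the standard normal distribution function. Now $v\,\mathbb En_j$ equals $nhg_0(z_j)\mathcal I$ in the direct experiment and $nhg_0(z_j)\mathcal I^+$ in the noisy one. Up to $O(h^\eta\log n)$, the error probabilities are therefore

$$e_j=\Phi\Big(-c_1\sqrt{g_0(z_j)\mathcal I}\Big)\qquad\text{and}\qquad e_j^+=\Phi\Big(-c_1\sqrt{g_0(z_j)\mathcal I^+}\Big).$$

These numbers are bounded away from $0$ and $1$. By (16), $\sum_j(e_j^+-e_j)\ge c\sqrt J$, while the approximation errors sum to $o(\sqrt J)$.

Choose $x=\sum_je_j$. In both experiments the number of errors has conditional variance of order $J$. By the central limit theorem, the Bayes risk is $1/2+o(1)$ in the direct experiment and at least $1/2+c$ in the noisy one. This contradicts simulation with error $o(1)$. ∎

## E Standard inequalities

We use the following facts; see [15, 16]. In items 1–4, the $\xi_i$ are independent and centered, $v=\sum_i\mathbb E\xi_i^2$, and $q\ge2$.

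1. *Bernstein.* If $|\xi_i|\le A$, then $\mathbb P(|\sum\xi_i|\ge x)\le2\exp(-x^2/(2v+2Ax/3))$.
2. *Rosenthal.* $\|\sum\xi_i\|_q\le C_q\big(\sqrt v+(\sum\mathbb E|\xi_i|^q)^{1/q}\big)$.
3. *Marcinkiewicz–Zygmund.* $\|\sum\xi_i\|_q\le C_q\|(\sum\xi_i^2)^{1/2}\|_q\le C_q(\sum\|\xi_i\|_q^2)^{1/2}$. By conditioning, this also holds for conditionally independent, conditionally centered variables.
4. *Berry–Esseen.* $\sup_x|\mathbb P(\sum\xi_i\le x\sqrt v)-\Phi(x)|\le Cv^{-3/2}\sum\mathbb E|\xi_i|^3$.
5. *Products.* If $\Xi=\sum_i\chi^2(P_i\|Q_i)$, then $\mathrm{TV}(\bigotimes P_i,\bigotimes Q_i)\le\sqrt{\Xi/2}$ and $1+\chi^2(\bigotimes P_i\|\bigotimes Q_i)\le e^\Xi$.
6. *Assouad.* If laws indexed by $\{\pm1\}^J$ are within $1/2$ in total variation for all neighboring indices, then every estimator of the index has maximal expected Hamming error at least $J/4$.
7. *Permutation moments.* For real $e_1,\dots,e_m$ with average $\bar e$ and a uniform permutation $\pi$, the sum $\sum_te_te_{\pi(t)}$ has mean $m\bar e^2$ and variance $(\sum_t(e_t-\bar e)^2)^2/(m-1)$.
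8. *Gamma variables.* For $\xi=\log(\Gamma_1/N)$, we have $\mathbb E\xi=O(1/N)$, $N\mathbb E\xi^2\to1$, $\mathbb E|\xi|^j\le C_jN^{-j/2}$, and $\mathbb P(|\xi|>x)\le2e^{-cNx^2}$ for $0\le x\le1$.
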